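# LOCAL STRUCTURE OF NONDEGENERATE FEASIBLE SETS: SHORT PROOFS OF ROBINSON'S THEOREMS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Robinson showed that, near a nondegenerate point, the solutions of a smooth equation that lie in a closed convex set form a diffeomorphic copy of a convex set, and that the same convex set serves for all small perturbations of the equation. We prove this by intersecting a graph with a cylinder. We also give a short proof of his principal application: if the constraint set is polyhedral and the point is stationary, then restricting the perturbed problems to one fixed face leaves their nearby local minimizers unchanged. For this application $C^1$ data suffice, where the original proof used $C^2$ data.

## 0. Introduction.

This paper concerns the parametrized constraints

$$h(x,p)=0,\qquad x\in C\cap\Omega. \tag{0.1}$$

Here $\Omega\subset\mathbb R^n$ is open, $C\subset\mathbb R^n$ is closed and convex, $p$ ranges over an open subset $\Pi$ of a real Banach space, and $h:\Omega\times\Pi\to\mathbb R^m$ is $C^r$ with $r\ge1$. We write $F(p)$ for the solution set of (0.1), and we fix $p_0\in\Pi$ and $x_0\in F(p_0)$. Section 1 recalls what it means, in the sense of Robinson [9], for $x_0$ to be nondegenerate.

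Section 2 proves the main theorem of that paper [9, Th. 2.2]: if $x_0$ is nondegenerate, then for all $p$ near $p_0$ the sets $F(p)$ are, near $x_0$, $C^r$ diffeomorphic to one convex set. We choose a single product neighborhood in which the zero set of $h(\cdot,p)$ is a graph and $C$ is a cylinder over the same base space. The feasible set is then the part of the graph lying over the base of the cylinder. The only result quoted is the classical implicit-function theorem.

Section 3 treats the application [9, Th. 3.4], which has the longest proof in that paper. It says that when $C$ is polyhedral, minimization near a nondegenerate stationary point can be confined to a face. The original argument needs two lemmas, proved in an appendix from the theory of polyhedral multifunctions, and a second-order Taylor estimate. We replace all three by sorting the generators of a cone into two groups.

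No result of [9] is assumed. Related work is discussed after each of the two theorems.

## 1. Nondegeneracy.

Put $D:=h_x(x_0,p_0)$ and $E:=\ker D$. Let $M$ be the linear span of $C-x_0$, and set

$$K:=M\cap E,\qquad \Lambda:=K\cap(C-x_0)=E\cap(C-x_0).$$

**DEFINITION 1.1** [9, Def. 1.1]:

*The point $x_0$ is nondegenerate if $D(M)=\mathbb R^m$ and, for some complement $L$ of $K$ in $M$ and some open neighborhood $N$ of $0$ in $\mathbb R^n$,*

$$[C\cap(x_0+N)]+[L\cap N]\subset C. \tag{1.1}$$

We assume from now on that $x_0$ is nondegenerate, and we fix such $L$ and $N$. Since $L\cap E=L\cap K=\{0\}$ and $D(L)=D(M)=\mathbb R^m$, the operator $D$ maps $L$ bijectively onto $\mathbb R^m$. Thus $\mathbb R^n=E\oplus L$. Let $P_0$ be the projector onto $E$ along $L$.

## 2. Local structure of the feasible set.

We use the implicit-function theorem in its usual form [2, §10.2]. Let $Z$ be a Banach space, and let $G$ be a $C^r$ map into $\mathbb R^m$ defined near $(z_0,0)\in Z\times L$. Suppose that $G(z_0,0)=0$ and that the partial derivative of $G$ along $L$ is bijective there. Then there are an open neighborhood $Z'$ of $z_0$, an open ball $B$ about $0$ in $L$, and a $C^r$ map $\lambda:Z'\to B$ such that on $Z'\times B$ the equation $G(z,v)=0$ is equivalent to $v=\lambda(z)$. The ball $B$ may be taken arbitrarily small, and $Z'$ may then be shrunk at will.

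By a $C^r$ diffeomorphism between subsets of $\mathbb R^n$ we mean a bijection such that both it and its inverse are restrictions of $C^r$ maps on open sets.

**THEOREM 2.1** [9, Th. 2.2]:

*Let $x_0$ be nondegenerate. There are arbitrarily small open neighborhoods $U_*$ of $0$ in $\mathbb R^n$ and $V_*$ of $p_0$, with $U_*$ convex, and a $C^r$ map $x:U_*\times V_*\to W_*:=x_0+U_*$, with the following properties.*

*a. The point $x(y,p)$ is the only $z\in W_*$ satisfying $h(z,p)=0$ and $P_0(z-x_0)=P_0y$. In particular, $x(0,p_0)=x_0$.*

*b. For each $p\in V_*$, the restriction $\psi_p$ of $x(\cdot,p)$ to $U_*\cap\Lambda$ is a $C^r$ diffeomorphism onto $W_*\cap F(p)$. Its inverse is $\theta_p(z):=P_0(z-x_0)$.*

**PROOF:**

Translate so that $x_0=0$. Apply the implicit-function theorem to $h(y+v,p)$, with parameter $(y,p)\in E\times\Pi$ and unknown $v\in L$. This gives small open balls $Y\subset E$ and $B\subset L$ about $0$, with $U_*:=Y+B\subset N\cap\Omega$, a small open neighborhood $V_*$ of $p_0$, and a $C^r$ map $\lambda:Y\times V_*\to B$ such that, for $y\in Y$, $v\in B$ and $p\in V_*$,

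$$h(y+v,p)=0\iff v=\lambda(y,p). \tag{2.1}$$

The points $y$, $y+v$ and $\pm v$ all lie in $N$. So (1.1) allows us to add $v$ to $y$, or $-v$ to $y+v$, without leaving $C$:

$$y+v\in C\iff y\in C. \tag{2.2}$$

Together, (2.1) and (2.2) say that

$$U_*\cap F(p)=\{\,y+\lambda(y,p)\mid y\in Y\cap C\,\}. \tag{2.3}$$

For $y\in U_*$ define $x(y,p):=P_0y+\lambda(P_0y,p)$. Then (a) is (2.1). Since $Y\cap C=U_*\cap\Lambda$, equation (2.3) says that $\psi_p$ maps $U_*\cap\Lambda$ onto $U_*\cap F(p)$. The linear map $P_0$ sends $y+\lambda(y,p)$ back to $y$, which proves (b). ∎

By (a), our $x(y,p)$ agrees near $(0,p_0)$ with the function used in [9], so $\psi_p$ and $\theta_p$ are Robinson's maps. The neighborhoods can be placed inside any given ones, as his statement requires.

The two ingredients, an implicit function and motion along $L$ in both directions, are also Robinson's. The saving comes from working on $Y+B$. His proof uses a decomposition into three subspaces, a generalized inverse of $D$, an auxiliary equation, and a further shrinking of three neighborhoods. It then verifies two inclusions and two composition identities. Here the two equivalences (2.1) and (2.2) do all of this. The remaining appeal to analysis is unavoidable: for $C=\mathbb R^n$, nondegeneracy just means that $D$ is surjective, and Theorem 2.1 is the implicit-function theorem itself.

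Robinson later obtained a parametrized diffeomorphism onto the tangent cone for systems with polyhedral side constraints [10]. Mascarenhas [8] straightens constraints in the classical equality and inequality form by means of the inverse-function theorem.

## 3. Application to nonlinear programming.

In this section $C$ is polyhedral, $f:\Omega\times\Pi\to\mathbb R$ is $C^1$, and $r=1$ is allowed. Consider the problem

$$\text{minimize } f(x,p)\quad\text{subject to } x\in F(p). \tag{3.1}$$

Put $\phi(y,p):=f(x(y,p),p)$ on $U_*\times V_*$. By Theorem 2.1, the homeomorphism $\psi_p$ matches the local minimizers of (3.1) in $W_*$ with those in $U_*$ of

$$\text{minimize } \phi(y,p)\quad\text{subject to } y\in\Lambda. \tag{3.2}$$

Differentiating $h(x_0+y+\lambda(y,p_0),p_0)=0$ at $y=0$ gives $D\lambda_y(0,p_0)=0$. As $D$ is injective on $L$, we have $\lambda_y(0,p_0)=0$. Hence

$$g_0:=\phi_y(0,p_0)=f_x(x_0,p_0)P_0,\qquad\text{and so}\qquad g_0=g_0P_0 .$$

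Let $F_0$ be the face of $C$ on which the linear functional $g_0$ is least, and let $\Phi_0:=K\cap(F_0-x_0)$. We shall compare (3.2) with

$$\text{minimize } \phi(y,p)\quad\text{subject to } y\in\Phi_0. \tag{3.3}$$

Call $x_0$ *stationary* if $g_0\ge0$ on $\Lambda$. If $x_0$ is a local minimizer of (3.1) for $p=p_0$, then it is stationary, because $0$ is a local minimizer of $\phi(\cdot,p_0)$ on the convex set $\Lambda$.

**PROPOSITION 3.1:**

*The point $x_0$ is stationary if and only if $x_0\in F_0$. In that case $F_0=\{z\in C\mid g_0(z-x_0)=0\}$ and $\Phi_0=\Lambda\cap\ker g_0$.*

**PROOF:**

If $x_0\in F_0$, then $g_0\ge0$ on $C-x_0$, which contains $\Lambda$. Conversely, let $x_0$ be stationary and let $z\in C\cap W_*$. By (2.2), $P_0(z-x_0)\in\Lambda$, so $g_0(z-x_0)=g_0P_0(z-x_0)\ge0$. Convexity extends this inequality to all $z\in C$, so $x_0\in F_0$. The two formulas follow from the definitions. ∎

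The next proof uses one fact about polyhedra, the Minkowski–Weyl theorem [12, Th. 19.1]: a cone defined by finitely many homogeneous linear inequalities consists of the nonnegative combinations of finitely many vectors.

**THEOREM 3.2** [9, Th. 3.4, there with $C^2$ data]:

*Let $C$ be polyhedral, let $f$ and $h$ be $C^1$, and let $x_0$ be nondegenerate and stationary. There are open neighborhoods $U_1\subset U_*$ of $0$ and $V_1\subset V_*$ of $p_0$ such that, for each $p\in V_1$, problems (3.2) and (3.3) have the same local minimizers in $U_1$.*

**PROOF:**

Discarding the inequalities of $\Lambda$ that are slack at $0$ leaves a polyhedral cone $T$ that agrees with $\Lambda$ near $0$. Then $g_0\ge0$ on $T$, and $\Phi:=T\cap\ker g_0$ agrees with $\Phi_0$ near $0$. Since $U_1$ may be taken small, we can work with $T$ and $\Phi$.

Take a finite set of generators of $T$. Those annihilated by $g_0$ lie in $\Phi$. Call the others $b_1,\dots,b_k$, and scale them so that $g_0b_i=1$. Every $y\in T$ can then be written as

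$$y=a+b,\qquad a\in\Phi,\qquad b=\sum_i t_ib_i,\qquad t_i\ge0,\qquad \sum_i t_i=g_0y. \tag{3.4}$$

By continuity of $\phi_y$, we can choose a small open ball $U_1$ about $0$ and an open neighborhood $V_1$ of $p_0$ such that

$$\phi_y(z,p)\,b_i>0\qquad(z\in U_1,\ p\in V_1,\ 1\le i\le k). \tag{3.5}$$

Fix $p\in V_1$ and $\bar y\in U_1$.

Suppose $\bar y$ is a local minimizer on $T$, and write $\bar y=a+b$ as in (3.4). The points $\bar y-sb=a+(1-s)b$ lie in $T$ for $0\le s\le1$, so $\phi_y(\bar y,p)b\le0$. By (3.5), every $t_i$ is zero. Thus $\bar y\in\Phi$, and $\bar y$ is a local minimizer on this smaller set.

Conversely, suppose $\bar y$ is a local minimizer on $\Phi$. Let $y\in T$ tend to $\bar y$, and write $y=a+b$ as in (3.4). Then $\sum_i t_i=g_0y\to g_0\bar y=0$, so $b\to0$ and $a\to\bar y$. For $y$ close to $\bar y$, the segment from $a$ to $y$ therefore lies in $U_1$, and by (3.5) the function $\phi(\cdot,p)$ is nondecreasing along it. Hence

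$$\phi(y,p)\ge\phi(a,p)\ge\phi(\bar y,p),$$

so $\bar y$ is a local minimizer on $T$. ∎

If $x_0$ is not stationary, the conclusion still holds, because neither problem has a local minimizer near $0$. Indeed, by Proposition 3.1 the closed set $\Phi_0$ then misses $0$. Also, some $d\in\Lambda$ has $g_0d<0$, so $d-y$ is a feasible descent direction for (3.2) at $y\in\Lambda$ whenever $(y,p)$ is near $(0,p_0)$.

It remains to return to the original variables.

**COROLLARY 3.3:**

*Under the hypotheses of Theorem 3.2, let $p\in V_1$, and let $z\in W_*$ satisfy $P_0(z-x_0)\in U_1$. Then $z$ is a local minimizer of $f(\cdot,p)$ on $F(p)$ if and only if it is one on $F(p)\cap F_0$.*

**PROOF:**

For $y\in U_*\cap\Lambda$ we have $g_0(\psi_p(y)-x_0)=g_0P_0(\psi_p(y)-x_0)=g_0y$. By Proposition 3.1, the homeomorphism $\psi_p$ therefore carries $U_*\cap\Phi_0$ onto $W_*\cap F(p)\cap F_0$. Now apply Theorem 3.2. ∎

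Of the two lemmas behind the original proof of Theorem 3.2, the first [9, Lemma 3.5] is now called the sticky face lemma. Robinson gave a short proof of it in [11]; see also the related reduction lemma [3, Lemma 2E.4]. That nearly stationary points of a polyhedron lie on the exposed face is a theme of Burke and Moré [1] and of Drusvyatskiy and Lewis [4, Example 4.3]. Such identification results give the first half of Theorem 3.2.

The closest later work we know on the second half is that of Lewis and Tian [6, Th. 2.6 and Cor. 2.7]. They show, using Ekeland's variational principle, that a point of zero slope is a local minimizer if it is one relative to an identifiable set. Their result is far more general in its setting. To deduce Theorem 3.2 from it, one must still verify identifiability and zero slope for each perturbed problem.

The idea of comparing $y$ with a nearby point of the face is taken from [9] and [6]. Robinson finds that point by projection and an error bound [9, Lemma 3.6], and Lewis and Tian find it by Ekeland's principle. Here it is the term $a$ in (3.4), and the same decomposition proves both halves of the theorem.

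Sorting generators by the value of a linear functional is a standard device in linear programming, and (3.4) is a form of the sharpness property of linear programs due to Mangasarian and Meyer [7]. Hager and Hungerford [5] likewise test optimality along the edges of a polyhedron. We claim no novelty for these devices, only for the shorter proofs assembled from them. Our account of [10] and [11] rests on their abstracts, and we have not compared their arguments with ours line by line.

## REFERENCES

[1] J.V. Burke and J.J. Moré, "Exposing constraints," SIAM J. Optimization 4 (1994) 573–595.

[2] J. Dieudonné, Foundations of Modern Analysis. Academic Press, New York, 1960.

[3] A.L. Dontchev and R.T. Rockafellar, Implicit Functions and Solution Mappings, 2nd ed. Springer, New York, 2014.

[4] D. Drusvyatskiy and A.S. Lewis, "Optimality, identifiability, and sensitivity," arXiv:1207.6628 (2012).

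[5] W.W. Hager and J.T. Hungerford, "Optimality conditions for maximizing a function over a polyhedron," Math. Programming 145 (2014) 179–198.

[6] A.S. Lewis and T. Tian, "Identifiability, the KL property in metric spaces, and subgradient curves," arXiv:2205.02868 (2022).

[7] O.L. Mangasarian and R.R. Meyer, "Nonlinear perturbation of linear programs," SIAM J. Control Optimization 17 (1979) 745–752.

[8] W.F. Mascarenhas, "A simple canonical form for nonlinear programming problems and its use," arXiv:1803.11304 (2018).

[9] S.M. Robinson, "Local structure of feasible sets in nonlinear programming, Part II: Nondegeneracy," Collaborative Paper CP-83-52, IIASA, Laxenburg, 1983.

[10] S.M. Robinson, "Constraint nondegeneracy in variational analysis," Math. Operations Res. 28 (2003) 201–232.

[11] S.M. Robinson, "A short proof of the sticky face lemma," Math. Programming 168 (2018) 5–9.

[12] R.T. Rockafellar, Convex Analysis. Princeton University Press, Princeton, NJ, 1970.
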